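# A DENJOY–YOUNG–SAKS THEOREM FOR VECTOR FUNCTIONS AND THE DIFFERENTIABILITY OF MAPS WITH UNBOUNDED APPROXIMATE JACOBIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that at almost every point a continuous map $f:\mathbb R^n\to\mathbb R^m$ either is approximately differentiable, or admits a vector $b\ne0$ such that, in almost every direction, the upper Dini derivative of $\langle v,f\rangle$ is $+\infty$ for every $v$ not orthogonal to $b$. A version for countably many prescribed directions holds for measurable maps. It shows that $m+n-1$ one-sided scalar Dini conditions in general position force approximate differentiability almost everywhere, and that fewer never do. For approximate Jacobian maps that are upper semicontinuous at a point, we find the exact condition on the value at that point which guarantees Fréchet differentiability almost everywhere nearby: its plenary hull must contain no rank-one line. We apply this to convex interior mapping theorems and multiplier rules.

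## 1. Introduction

Pourciau's convex interior mapping theorem [17] is stated in terms of the Clarke generalized Jacobian, and so rests on Rademacher's theorem. Jeyakumar and Luc [15] extended it to continuous maps by means of approximate Jacobians [14]. These are closed, possibly unbounded sets of matrices which bound the upper Dini derivatives $(vf)^+(x,u)$ of the scalar functions $\langle v,f\rangle$. An unbounded set bounds only some of these derivatives, and only from one side. Moreover, the component $v$ that it controls may change with the direction $u$ and with the point $x$. This raises a basic question about the theory: how much of Rademacher's theorem survives?

Several special cases are classical. For real functions of one variable the answer is given by the Denjoy–Young–Saks theorem. In several variables, Stepanov proved that the existence of all approximate partial derivatives implies approximate differentiability almost everywhere. For these results see [19, Chapter IX] and [9, 3.1.4], and for a scalar extension to Banach spaces see [23]. Differentiability almost everywhere is also known for cone-monotone functions [4, 6, 8]. In all these theorems a fixed scalar component is controlled along a spanning set of directions. Mignot's theorem on monotone operators [16] is of another kind, since there $v=u$.

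A second line of work assumes that an elliptic combination of derivatives is a measure, and deduces approximate differentiability. See [2, 11] for maps of bounded deformation, [1, 18] for general elliptic operators, and [5] for a class of displacements with jumps. Operators built from finitely many derivatives $\partial_u\langle v,f\rangle$, and the number $m+n-1$, appear in the Korn and Sobolev inequalities of [10, 22]. Their slicing theory is developed in [3]. These results need global information that pointwise Dini bounds do not supply.

This paper proves a differentiability theorem under purely pointwise hypotheses. Let $f$ be measurable and let $U$ be a countable set of directions. We show that at almost every $x$ either $f$ is approximately differentiable, or there are nonzero vectors $b$ and $\xi$ such that
$$(vf)^+(x,u)=+\infty\quad\text{whenever } u\in U \text{ and } \langle v,b\rangle\langle u,\xi\rangle\neq0 .$$
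Thus the only obstruction is the one shown by the maps $x\mapsto w(\langle\xi,x\rangle)b$ with $w$ a rough scalar function. The exceptional null set is the same for all $v$, and no integrability or semicontinuity is assumed. For continuous maps we also obtain the alternative for almost every direction. Under upper semicontinuity we obtain an exact criterion for Fréchet differentiability almost everywhere, which contains Rademacher's theorem and the continuous case of Mignot's theorem.

Two difficulties have to be overcome. The available inequalities relate only points of a set which may have no interior. Also, freezing the vector $v$ creates an error proportional to the increment of $f$ itself. One-sided bounds lead only to a weak $L^1$ estimate, in which this error cannot be absorbed. We control it by a stopping-time construction and a differential inequality. The construction uses a regularized stopping radius of the kind employed by David and Semmes [7].

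Section 2 contains the definitions and three lemmas. Section 3 proves a generalized Stepanov theorem, on which everything else depends. Section 4 derives the alternatives and the Rademacher criterion. Section 5 returns to interior mapping theorems and multipliers.

## 2. Approximate Jacobians and Complete Families

We write $B(x,r)$ for an open ball, and $|\cdot|$ for both the Euclidean norm and Lebesgue measure. For $f:\mathbb R^n\to\mathbb R^m$, $v\in\mathbb R^m$ and $u\in\mathbb R^n$, put
$$(vf)^+(x,u):=\limsup_{t\downarrow0}\frac{\langle v,f(x+tu)-f(x)\rangle}{t}.$$
For a nonempty set $Q\subseteq L(\mathbb R^n,\mathbb R^m)$, put $\sigma_Q(v,u):=\sup_{M\in Q}\langle v,Mu\rangle$. A nonempty closed set $Q$ is an *approximate Jacobian* of $f$ at $x$ if $(vf)^+(x,u)\le\sigma_Q(v,u)$ for all $v$ and $u$. An approximate Jacobian map $\partial f$ assigns such a set to every point. It is *upper semicontinuous* at $x_0$ if, for each $\theta>0$, the set $\partial f(x)$ lies within distance $\theta$ of $\partial f(x_0)$ for all $x$ near $x_0$.

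Only $\sigma_Q$ enters the definition. It is therefore natural to pass to the *plenary hull* (compare [21])
$$\widehat Q:=\{M:\ \langle v,Mu\rangle\le\sigma_Q(v,u)\ \text{ for all } v,u\}.$$
A *rank-one line* is a set $\{M+t\,b\xi^T:t\in\mathbb R\}$ with $b\neq0$ and $\xi\neq0$.

A measurable map $f$ is *approximately differentiable* at $x$, with approximate derivative $A$, if for every $\theta>0$ the set
$$\{y:|f(y)-f(x)-A(y-x)|>\theta|y-x|\}$$
has density zero at $x$. If $f$ is Lipschitz on a measurable set, then it is approximately differentiable almost everywhere on that set. Conversely, the points of approximate differentiability are covered by countably many sets on which $f$ is Lipschitz [9, 3.1.8].

**Definition 2.1.** A set of pairs $(v,u)\in\mathbb R^m\times\mathbb R^n$ is *complete* if, for all nonzero $b\in\mathbb R^m$ and $\xi\in\mathbb R^n$, it contains a pair with $\langle v,b\rangle\langle u,\xi\rangle\ne0$.

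By compactness of the unit spheres, every complete set contains a finite complete family, and completeness of a finite family is an open condition.

**Proposition 2.2.** *The set $\{(v,u):\sigma_Q(v,u)<\infty\}$ is complete if and only if $\widehat Q$ contains no rank-one line.*

*Proof.* The set $\widehat Q$ is a nonempty intersection of half-spaces. It contains a line with direction $b\xi^T$ exactly when $\langle v,b\xi^Tu\rangle=0$ for every pair with $\sigma_Q(v,u)<\infty$. □

In the rest of this section and in Section 3 we fix a complete family $(v_i,u_i)$, $1\le i\le N$, of pairs of unit vectors. We enlarge it so that it contains $(-v_i,-u_i)$ together with $(v_i,u_i)$. By compactness there is $\kappa\in(0,1]$ such that, for all $b$ and $\xi$, some index $i$ satisfies
$$|\langle v_i,b\rangle|\ge\kappa|b|\quad\text{and}\quad|\langle u_i,\xi\rangle|\ge\kappa|\xi|. \tag{2.1}$$
For a smooth map $F$ we put
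$$\mathcal AF:=\big(\partial_{u_i}\langle v_i,F\rangle\big)_{i=1}^N ,$$
and inequalities for $\mathcal AF$ are meant componentwise. The letters $C$ and $c$ denote positive constants that depend only on the family.

Let $x\in\mathbb R^n$, $r>0$ and $t\in[0,1]^n$. The *nodes* of $(x,r,t)$ are the finitely many points
$$x+r(t_1u_{i_1}+\dots+t_ku_{i_k}),\qquad 0\le k\le n,$$
for which $u_{i_1},\dots,u_{i_k}$ are linearly independent. Those with $k=n$ are called *terminal*. Each terminal node is an affine function of $t$ whose Jacobian has modulus at least $cr^n$. Hence, for every measurable set $Z$,
$$\big|\{t\in[0,1]^n:\text{ some terminal node lies in }Z\}\big|\le Cr^{-n}|Z|. \tag{2.2}$$

**Lemma 2.3.** *Let $\beta\ge0$, and let $g$ be an $\mathbb R^m$-valued function on the nodes of $(x,r,t)$. Suppose that*
$$\langle v_i,g(y')-g(y)\rangle\le\beta+\tfrac{\kappa}{2}|g(y')-g(y)|$$
*whenever $y,y'$ are nodes with $y'-y\in[0,r]u_i$. Then*
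$$|g(x)|\le C\big(\beta+\max\{|g(y)|:y\text{ terminal}\}\big).$$

*Proof.* Let $y$ be a node built from $u_{i_1},\dots,u_{i_k}$, with $k<n$. Apply (2.1) to $b=g(y)$ and to a unit vector $\xi$ orthogonal to these $k$ directions. After changing the sign of the pair if necessary, we obtain an index $i$ such that $u_i$ is outside their span and $-\langle v_i,g(y)\rangle\ge\kappa|g(y)|$. The point $y'=y+rt_{k+1}u_i$ is a node, and
$$\kappa|g(y)|\le\langle v_i,g(y')-g(y)\rangle+|g(y')|\le\beta+\tfrac\kappa2|g(y)|+2|g(y')|.$$
Thus $|g(y)|\le4\kappa^{-1}(\beta+|g(y')|)$. Starting from $x$, we reach a terminal node in $n$ such steps. □

**Lemma 2.4.** *For every $\eta>0$ there is $\gamma>0$ with the following property. Let $g:\mathbb R^n\to\mathbb R^m$ be measurable, with $|g|\le1$ and*
$$\int_{B(0,3)}\langle v_i,g(x+tu_i)-g(x)\rangle_+\,dx\le\gamma\qquad(1\le i\le N,\ 0\le t\le1).$$
*Then there is a smooth map $P$ such that $|P|\le1$, $\mathcal AP\le0$ on $B(0,1)$, and $\int_{B(0,1)}|g-P|\le\eta$.*

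*Proof.* Suppose that $g_k$ are counterexamples with $\gamma_k\to0$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $B(0,2)$ and supported in $B(0,3)$. Put $h_k=\chi g_k$.

The function $\langle v_i,h_k(\cdot+tu_i)-h_k\rangle$ is bounded by $2$ and has integral zero. Its positive part has integral at most $C(t+\gamma_k)$. Hence its square also has integral at most $C(t+\gamma_k)$. We apply Plancherel's theorem and average over $t\in[0,\tau]$, where $0<\tau\le1$. This gives
$$\sum_i\int\Big(1-\frac{\sin(\tau\langle u_i,\xi\rangle)}{\tau\langle u_i,\xi\rangle}\Big)|\langle v_i,\widehat h_k(\xi)\rangle|^2\,d\xi\le C(\tau+\gamma_k).$$
For $|\xi|\ge1/\tau$, apply (2.1) to the longer of the real and imaginary parts of $\widehat h_k(\xi)$. It follows that
$$\int_{|\xi|\ge1/\tau}|\widehat h_k|^2\le C(\tau+\gamma_k). \tag{2.3}$$

Along a subsequence, $h_k\to h$ weakly in $L^2$. The supports are uniformly bounded, so $\widehat h_k\to\widehat h$ pointwise and boundedly. Together with (2.3), this shows that $h_k\to h$ strongly in $L^2$.

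Consequently $|h|\le1$. Also, for each $t\in[0,1/2]$, we have $\langle v_i,h(x+tu_i)-h(x)\rangle\le0$ for almost every $x\in B(0,3/2)$. A mollification $P$ of $h$ with a sufficiently small radius therefore satisfies $|P|\le1$, $\mathcal AP\le0$ on $B(0,1)$, and $\int|P-h|<\eta/2$. This $P$ works for $g_k$ when $k$ is large, which is a contradiction. □

The last lemma is a standard consequence of singular integral theory; compare [1, 11]. Put
$$F^\#(x):=\sup_{r>0}\ \inf_{p\in\mathbb R^m}\ r^{-n-1}\int_{B(x,r)}|F-p|.$$

**Lemma 2.5.** *For every $F\in C_c^\infty(\mathbb R^n,\mathbb R^m)$ and every $\lambda>0$,*
$$\lambda\,|\{F^\#>\lambda\}|\le C\|\mathcal AF\|_{L^1}.$$

*Proof.* Put $h=\mathcal AF$, and let $\mathcal M$ be the Hardy–Littlewood maximal operator. If $n=1$, then $|F'|\le C|h|$, so $F^\#\le C\mathcal Mh$ and the assertion follows.

Let $n\ge2$. By (2.1), the symbol of $\mathcal A$ is injective for $\xi\neq0$. Its Moore–Penrose left inverse is smooth away from the origin and homogeneous of degree $-1$. Hence $F=K*h$, where $K$ is smooth away from the origin and homogeneous of degree $1-n$. By the divergence theorem on an annulus, $\nabla K$ has mean zero on spheres. The maximal singular integral
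$$T^*h(x):=\sup_{r>0}\Big|\int_{|y-x|>r}\nabla K(x-y)h(y)\,dy\Big|$$
is therefore of weak type $(1,1)$ [20, Chapter II, Theorem 4].

Fix $x$ and $r$. Write $h=h_1+h_2$, where $h_1$ is the restriction of $h$ to $B(x,2r)$. Then
$$\int_{B(x,r)}|K*h_1|\le Cr\|h_1\|_{L^1}\le Cr^{n+1}\mathcal Mh(x).$$
Since $|\nabla^2K(y)|\le C|y|^{-n-1}$, we also have $|\nabla(K*h_2)|\le T^*h(x)+C\mathcal Mh(x)$ on $B(x,r)$. Thus $F^\#\le C(\mathcal Mh+T^*h)$, and the assertion follows. □

## 3. A Generalized Stepanov Theorem

The next theorem is the core of the paper. The last term in (3.1) is what later allows the vectors $v_i$ to depend on the point.

**Theorem 3.1.** *For every finite complete family $(v_i,u_i)$ of pairs of unit vectors there is $\epsilon>0$ with the following property. Let $E\subseteq\mathbb R^n$ be compact, let $f:E\to\mathbb R^m$ be continuous, and let $L>0$. Suppose that*
$$\langle v_i,f(y)-f(x)\rangle\le L|y-x|+\epsilon|f(y)-f(x)| \tag{3.1}$$
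*for every $i$ and all $x,y\in E$ with $y-x\in[0,\infty)u_i$. Then almost all of $E$ is covered by countably many compact sets on each of which $f$ is Lipschitz.*

*Proof.* Interchanging $x$ and $y$ shows that (3.1) also holds for $(-v_i,-u_i)$, so the conventions of Section 2 apply. A number $\eta\in(0,1)$, depending only on the family, will be fixed in Steps 4 and 5. We take $\epsilon\le\min(\eta,\kappa/2)$ small enough for Step 2. The constants $C$ and $c$ depend on neither $\eta$ nor $\epsilon$. After multiplying $f$ by $\epsilon/L$, we may assume that $L=\epsilon$.

*Step 1. Two sets of good points.* For $R_0>0$, let $G$ be the set of $x\in E$ such that
$$\big|\{t\in[0,1]^n:\text{ all nodes of }(x,r,t)\text{ lie in }E\}\big|\ge\tfrac34\qquad\text{for all }0<r\le R_0 .$$
Since $E$ is compact, Fatou's lemma shows that $G$ is compact. For a fixed subspace $H$, almost every $x\in E$ is a density point of $E\cap(x+H)$ relative to $x+H$. Only finitely many subspaces are spanned by the $u_i$. Hence the sets $G$ exhaust almost all of $E$ as $R_0\downarrow0$.

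For $0<R\le R_0$, let $S$ be the compact set of $z\in G$ such that
$$|B(z,r)\setminus G|\le\epsilon r^n\qquad\text{for all }0<r\le(n+3)R. \tag{3.2}$$
These sets exhaust almost all of $G$ as $R\downarrow0$. It is therefore enough to cover almost all of one nonempty set $S$, which we now fix together with $G$. For $z\in S$ and $r>0$, put
$$\omega(z,r):=r+\operatorname{diam}f(G\cap B(z,r)).$$

*Step 2. Two local estimates.* Let $z\in S$ and $0<r\le R$. We claim first that, for every $p\in\mathbb R^m$,
$$\omega(z,r)\le Cr+Cr^{-n}\int_{G\cap B(z,(n+1)r)}|f-p|. \tag{3.3}$$
Let $J$ denote the integral, and let $x\in G\cap B(z,r)$. All nodes of $(x,r,t)$ lie in $B(z,(n+1)r)$. By (2.2) and (3.2), if $\epsilon$ is small, the parameters $t$ for which some terminal node is outside $G$ have measure at most $1/4$. By (2.2) and Chebyshev's inequality, the same bound holds for the parameters for which some terminal node in $G$ has $|f-p|>Cr^{-n}J$, with a suitable $C$.

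Since $x\in G$, there is thus a parameter $t$ for which all nodes lie in $E$ and $|f-p|\le Cr^{-n}J$ at all terminal nodes. Lemma 2.3, with $g=f-p$ and $\beta=r$, gives $|f(x)-p|\le Cr+Cr^{-n}J$. This proves (3.3).

We claim next that there is a smooth map $P$ such that
$$|P-f(z)|\le\omega(z,4r),\qquad\mathcal AP\le0\ \text{ on }B(z,r),\qquad\int_{G\cap B(z,r)}|f-P|\le\eta\,r^n\omega(z,4r). \tag{3.4}$$
To see this, put
$$g(x)=\frac{f(z+rx)-f(z)}{\omega(z,4r)}\quad\text{if }|x|<4\text{ and }z+rx\in G,$$
and put $g(x)=0$ otherwise. Then $|g|\le1$. Let $t\in[0,1]$. By (3.1) and (3.2), we have $\langle v_i,g(x+tu_i)-g(x)\rangle\le\epsilon$ for all $x\in B(0,3)$ outside a set of measure $C\epsilon$. If $\epsilon$ is small in terms of $\eta$, Lemma 2.4 applies to $g$. Rescaling its conclusion gives (3.4).

*Step 3. Stopping and gluing.* For $\rho\ge0$, define the lower semicontinuous function
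$$\Omega_\rho(x):=\sup\{\omega(z,r)/r:\ z\in S,\ r>\rho,\ x\in B(z,r)\},$$
and put $\Omega:=\Omega_0$. Then $\Omega_\rho\uparrow\Omega$ as $\rho\downarrow0$. The map $f$ is $k$-Lipschitz on the compact set $S\cap\{\Omega\le k\}$. So it suffices to prove that $\Omega$ is finite almost everywhere on $S$. Put
$$W:=\{x:\operatorname{dist}(x,S)\le R\},\qquad\Phi(\lambda):=\int_W\min(\Omega,\lambda).$$

Fix $\lambda\ge2$ and $\rho>0$. Below, $C_*$ denotes a constant that may depend on $f$, $S$ and $R$, but not on $\lambda$ or $\rho$. Note that
$$\omega(z,r)>\lambda r\quad\Longrightarrow\quad r<\frac{\operatorname{diam}f(E)}{\lambda-1}. \tag{3.5}$$
For $z\in S$ and $x\in\mathbb R^n$, define
$$s(z):=\sup\big(\{\rho\}\cup\{r>0:\omega(z,r)>\lambda r\}\big),\qquad d(x):=\inf_{z\in S}\big(|x-z|+s(z)\big).$$
The function $d$ is $1$-Lipschitz, and $d\ge\rho$.

Take a maximal disjoint family of balls $B(y_j,d_j/20)$ with $d_j=d(y_j)$, and put $B_j=B(y_j,d_j/2)$. As in Whitney's construction, the following properties hold.

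- The balls $B(y_j,d_j/4)$ cover $\mathbb R^n$, and the family $\{B_j\}$ is locally finite.
- If $B_j$ meets $B_k$, then $d_j\le3d_k$. Each $B_j$ meets at most $C$ of the others.
- There are nonnegative $\phi_j\in C_c^\infty(B_j)$ with $\sum_j\phi_j=1$ and $|\nabla\phi_j|\le C/d_j$.

Choose $z_j\in S$ with $|y_j-z_j|+s(z_j)<2d_j$. Put $r_j=3d_j$ and $\omega_j=\omega(z_j,4r_j)$. Then $B_j\subseteq B(z_j,r_j)$ and $4r_j>s(z_j)$. Therefore
$$\omega_j\le4r_j\min(\Omega(x),\lambda)\qquad\text{for all }x\in B_j. \tag{3.6}$$

Call $j$ *small* if $r_j\le R$. In that case $B_j\subseteq W$, and we let $P_j$ be the map given by (3.4) for $(z_j,r_j)$. For the other indices put $P_j=0$. The map
$$F:=\sum_j\phi_jP_j$$
is smooth and compactly supported. We claim that
$$\|\mathcal AF\|_{L^1}\le C_*+C\eta\,\Phi(\lambda). \tag{3.7}$$

On $B_k$ we have
$$(\mathcal AF)_i=\sum_j\phi_j(\mathcal AP_j)_i+\sum_j(\partial_{u_i}\phi_j)\langle v_i,P_j-P_k\rangle ,$$
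and the first sum is nonpositive. Each component of $\mathcal AF$ has integral zero, so its $L^1$ norm is twice that of its positive part. Hence
$$\|\mathcal AF\|_{L^1}\le C\sum_{j,k}r_k^{-1}\int_{B_j\cap B_k}|P_j-P_k|. \tag{3.8}$$

Consider a pair of intersecting balls. If neither index is small, the corresponding term vanishes. If exactly one is small, both radii are comparable to $R$ and one of the balls lies in $W$. There are at most $C_*$ such pairs, and $|P_j|\le C_*$ for all $j$. So these pairs contribute at most $C_*$.

Suppose that both indices are small, with $r_k\le r_j$, say. Then $|z_j-z_k|<2r_j$, so $|f(z_j)-f(z_k)|\le\omega_j$. By (3.4), $|P_j-P_k|\le2\omega_j+\omega_k$ everywhere. We use this bound outside $G$, where (3.2) applies. On $G$ we compare both maps with $f$ by means of (3.4). Since $\epsilon\le\eta$, we obtain
$$\int_{B_j\cap B_k}|P_j-P_k|\le C\eta\,(r_j^n\omega_j+r_k^n\omega_k).$$
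By (3.6) and bounded overlap, these pairs contribute to (3.8) at most
$$C\eta\sum_{j\text{ small}}r_j^{n-1}\omega_j\le C\eta\sum_{j\text{ small}}\int_{B_j}\min(\Omega,\lambda)\le C\eta\,\Phi(\lambda).$$
This proves (3.7).

*Step 4. The map $F$ detects large oscillation.* We show that there is $\lambda_0$, independent of $\rho$, such that for $\lambda\ge\lambda_0$
$$\{\Omega_\rho>\lambda\}\subseteq\{F^\#>c\lambda\}. \tag{3.9}$$
Let $\Omega_\rho(x)>\lambda$. There are $z\in S$ and $r>\rho$ with $x\in B(z,r)$ and $\omega(z,r)>\lambda r$. By the definition of $s(z)$, we can enlarge $r$, keeping these properties, so that $s(z)<2r$. By (3.5), we have $6(n+3)r\le R$ if $\lambda_0$ is large.

Put $B=B(z,(n+1)r)$. On $B$ we have $d\le(n+3)r$. Thus every $B_j$ that meets $B$ has $r_j\le6(n+3)r$. Such an index is small, and $B_j\subseteq B(z,Cr)$. Summing over these indices, and using (3.4), (3.6) and bounded overlap, we get
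$$\int_{G\cap B}|F-f|\le\sum_j\int_{G\cap B_j}|P_j-f|\le4\eta\lambda\sum_jr_j^{n+1}\le C\eta\lambda r^{n+1}.$$
Now (3.3) gives, for every $p\in\mathbb R^m$,
$$\lambda r<Cr+C\eta\lambda r+Cr^{-n}\int_B|F-p|.$$
We require $C\eta\le1/4$ and $\lambda_0\ge4C$. Then $\int_B|F-p|\ge c\lambda r^{n+1}$ for all $p$. Since $B\subseteq B(x,(n+2)r)$, inclusion (3.9) follows.

*Step 5. A differential inequality.* By (3.9), Lemma 2.5 and (3.7),
$$\lambda|\{\Omega_\rho>\lambda\}|\le C_*+C\eta\,\Phi(\lambda)\qquad(\lambda\ge\lambda_0).$$
We fix $\eta$ so that $C\eta\le1/2$ here as well, and we let $\rho\downarrow0$. The function $\Phi$ is Lipschitz, and $\Phi'(\lambda)=|W\cap\{\Omega>\lambda\}|$ almost everywhere. Hence
$$\lambda\Phi'(\lambda)\le C_*+\tfrac12\Phi(\lambda)\qquad\text{for almost every }\lambda\ge\lambda_0 .$$
It follows that $\lambda^{-1/2}(\Phi(\lambda)+2C_*)$ is nonincreasing on $[\lambda_0,\infty)$. Therefore
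$$\lambda\,|W\cap\{\Omega=\infty\}|\le\Phi(\lambda)=O(\lambda^{1/2})\qquad(\lambda\to\infty).$$
So $\Omega$ is finite almost everywhere on $W$, which contains $S$. □

## 4. The Denjoy–Young–Saks Alternative and Rademacher's Theorem

We begin with prescribed directions.

**Theorem 4.1.** *Let $f:\mathbb R^n\to\mathbb R^m$ be measurable, and let $U$ be a countable set of unit vectors in $\mathbb R^n$. At almost every $x$, at least one of the following holds.*

(a) *The map $f$ is approximately differentiable at $x$.*

(b) *There are nonzero $b\in\mathbb R^m$ and $\xi\in\mathbb R^n$ such that $(vf)^+(x,u)=+\infty$ for all $v\in\mathbb R^m$ and $u\in U$ with $\langle v,b\rangle\langle u,\xi\rangle\ne0$.*

*Proof.* Fix a finite tuple $(u_i)$ from $U$, with repetitions allowed. Consider all tuples $(v_i)$ of unit vectors for which $(v_i,u_i)$ is complete. Each of them has an open neighborhood $\{(w_i):\max_i|w_i-v_i|<\epsilon\}$, where $\epsilon$ is given by Theorem 3.1. By Lindelöf's theorem, countably many of these neighborhoods cover all such tuples. Letting $(u_i)$ vary, we obtain a countable list of complete families.

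Suppose that (b) fails at $x$. Then there is a finite complete family $(w_i,u_i)$ of pairs of unit vectors, with $u_i\in U$ and $(w_if)^+(x,u_i)<\infty$. Hence there are a family $(v_i,u_i)$ from the list, with its number $\epsilon$, and an integer $k$ such that
$$\langle v_i,f(x+tu_i)-f(x)\rangle\le kt+\epsilon|f(x+tu_i)-f(x)|\qquad(0\le t\le1/k) \tag{4.1}$$
for all $i$.

By Lusin's theorem, almost all of $\mathbb R^n$ is covered by countably many compact sets $K$ on which $f$ is continuous. Fix $K$, a family from the list, and $k$. Let $K'$ be the set of $x\in K$ for which (4.1) holds whenever $x+tu_i\in K$. The set $K\setminus K'$ is a projection of a $\sigma$-compact set, so $K'$ is Borel. Theorem 3.1 applies to each compact subset of $K'$ of diameter at most $1/k$.

Thus almost all points at which (b) fails lie in countably many compact sets on which $f$ is Lipschitz. Almost every point of these sets satisfies (a). □

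For continuous maps no directions need to be prescribed. Below, "almost every $u$" refers to the uniform measure on the unit sphere.

**Theorem 4.2.** *Let $f:\mathbb R^n\to\mathbb R^m$ be continuous. At almost every $x$, either $f$ is approximately differentiable, or there is $b\neq0$ such that, for almost every $u$,*
$$(vf)^+(x,u)=+\infty\qquad\text{for all }v\text{ with }\langle v,b\rangle\ne0. \tag{4.2}$$
*In the second case, for these $u$ and for every approximate Jacobian $Q$ of $f$ at $x$, the set $\overline{co}\,(Qu)$ contains a line parallel to $b$.*

*Proof.* By exhaustion, choose a countable union $\Lambda$ of compact sets on which $f$ is Lipschitz, such that $\Lambda$ contains almost all of every other such set. Then $f$ is approximately differentiable almost everywhere on $\Lambda$.

Since $f$ is continuous, the set
$$\Gamma:=\{(x,v,u):|u|=|v|=1,\ (vf)^+(x,u)<\infty\}$$
is $\sigma$-compact. Give the space of sequences $\mathbf u=(u_l)$ of unit vectors the product probability measure. Let $Z$ be the set of $(x,\mathbf u)$ for which (b) fails at $x$ with $U=\{u_l\}$. Completeness is witnessed by finitely many pairs and is an open condition. So $Z$ is a countable union of cylinders over $\sigma$-compact sets, and is Borel.

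By the proof of Theorem 4.1, the set $\{x\notin\Lambda:(x,\mathbf u)\in Z\}$ is null for every $\mathbf u$. By Fubini's theorem, the section $Z_x$ is null for almost every $x\notin\Lambda$. Fix such a point, and suppose that no $b$ satisfies the assertion.

Then for every unit vector $b$ there is $\delta_b>0$ such that the $\sigma$-compact set
$$U_b:=\{u:\ (x,v,u)\in\Gamma\text{ for some }v\text{ with }|\langle v,b\rangle|\ge\delta_b\}$$
has positive measure. Finitely many balls $B(b_q,\delta_{b_q})$ cover the unit sphere of $\mathbb R^m$. Almost every sequence $\mathbf u$ contains $n$ linearly independent terms from each $U_{b_q}$.

Take such a sequence, a unit vector $b$ and a vector $\xi\ne0$. Choose $q$ with $|b-b_q|<\delta_{b_q}$, and then a term $u_l\in U_{b_q}$ with $\langle u_l,\xi\rangle\neq0$. The vector $v$ associated with $u_l$ satisfies $\langle v,b\rangle\ne0$. Hence $\mathbf u\in Z_x$. So $Z_x$ has full measure, which is a contradiction.

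For the last assertion, (4.2) shows that every closed half-space containing $Qu$ has its normal orthogonal to $b$. Hence $\overline{co}\,(Qu)$ is invariant under translations parallel to $b$. □

Stepanov's theorem uses $mn$ scalar partial derivatives. We can now say exactly which finite systems may replace them.

**Corollary 4.3.** *Let $(v_i,u_i)$, $1\le i\le N$, be a family of pairs of unit vectors.*

(i) *Suppose that the family is complete. Then every measurable $f$ is approximately differentiable at almost every point where $(v_if)^+(x,u_i)<\infty$ for all $i$. If $f$ is Borel, the same holds at almost every point where all the functions $t\mapsto\langle v_i,f(x+tu_i)\rangle$ have finite approximate derivatives at $0$.*

(ii) *Suppose that the family is not complete. Then there is a continuous $f$ for which all $(v_if)^+(x,u_i)$ vanish identically, and whose points of approximate differentiability form a null set.*

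(iii) *A complete family has $N\ge m+n-1$. If $N=m+n-1$, any $m$ of the $v_i$ are linearly independent, and any $n$ of the $u_i$ are linearly independent, then the family is complete.*

*Proof.* The first part of (i) follows from Theorem 4.1. For the second part, let $E_k$ be the Borel set of points $x$ such that, for all $i$ and all $0<r\le1/k$,
$$\big|\{t\in[-r,r]:|\langle v_i,f(x+tu_i)-f(x)\rangle|>k|t|\}\big|\le r/3 .$$
These sets cover the points in question. Let $x,y\in E_k$ lie on a line parallel to $u_i$, with $|y-x|\le1/k$. Some point between them is exceptional for neither, so $|\langle v_i,f(y)-f(x)\rangle|\le k|y-x|$. Now use Lusin's theorem and Theorem 3.1.

For (ii), choose nonzero $b,\xi$ with $\langle v_i,b\rangle\langle u_i,\xi\rangle=0$ for all $i$. Let $w:\mathbb R\to\mathbb R$ be continuous and nowhere approximately differentiable [13], and put $f(x)=w(\langle\xi,x\rangle)b$. The required derivatives vanish. If $f$ were Lipschitz on a set of positive measure, Fubini's theorem would give the same property for $w$, which is impossible.

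For (iii), let $N\le m+n-2$. We can choose $b\neq0$ orthogonal to the $v_i$ with $i\le m-1$, and $\xi\ne0$ orthogonal to the remaining $u_i$. Under the stated independence assumptions, on the other hand, nonzero vectors $b$ and $\xi$ annihilate at most $(m-1)+(n-1)$ of the pairs. □

When the bounds are locally uniform, approximate differentiability improves to Fréchet differentiability.

**Proposition 4.4.** *Let $(v_i,u_i)$ be a finite complete family of pairs of unit vectors. Let $f$ be measurable, let $B$ be an open ball, and let $L\ge0$. Suppose that*
$$\langle v_i,f(y+tu_i)-f(y)\rangle\le Lt\qquad(t\ge0,\ \ y,\,y+tu_i\in B) \tag{4.3}$$
*for all $i$. Then $f$ is Fréchet differentiable at every point of $B$ at which it is approximately differentiable. In particular, it is Fréchet differentiable almost everywhere in $B$.*

*Proof.* Let $A$ be the approximate derivative at $x\in B$, and put $g(y)=f(y)-f(x)-A(y-x)$. Then $g$ satisfies (4.3) with the constant $L'=L+\|A\|$, also for the pairs $(-v_i,-u_i)$.

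Fix $0<\theta<1/n$. Let $y\ne x$ be close to $x$, and put $\rho=|y-x|$. The set
$$Z=\{y'\in B(x,2\rho):|g(y')|>\theta\rho\}$$
has measure $o(\rho^n)$. All nodes of $(y,\theta\rho,t)$ lie in $B(x,2\rho)$. By (2.2), if $\rho$ is small, there is a parameter $t$ for which no terminal node lies in $Z$. Lemma 2.3 then gives $|g(y)|\le C(L'+1)\theta\rho$. Since $\theta$ is arbitrary, $g(y)=o(|y-x|)$.

The last assertion follows from Corollary 4.3. □

Under (4.3), and for locally integrable $f$, the distribution $\mathcal Af$ is a measure. In this special case the approximate differentiability could also be deduced from [1, 18].

We can now answer the question of the introduction for upper semicontinuous approximate Jacobians.

**Theorem 4.5.** *For a nonempty closed set $Q\subseteq L(\mathbb R^n,\mathbb R^m)$, the following are equivalent.*

(i) *The plenary hull $\widehat Q$ contains no rank-one line.*

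(ii) *Whenever a continuous map $f$ has an approximate Jacobian map $\partial f$ that is upper semicontinuous at $x_0$, with $\partial f(x_0)=Q$, the map $f$ is Fréchet differentiable almost everywhere in a neighborhood of $x_0$.*

*If (i) fails, then some continuous, nowhere differentiable map has $Q$ as an approximate Jacobian at every point.*

*Proof.* Assume (i). By Proposition 2.2, there is a finite complete family of pairs of unit vectors with $\sigma_Q(v_i,u_i)<\infty$. By upper semicontinuity,
$$(v_if)^+(x,u_i)\le\sigma_Q(v_i,u_i)+1$$
for all $x$ in a ball $B$ around $x_0$. A continuous function of one variable whose upper right Dini derivative is everywhere at most $L$ has increments at most $Lt$ over intervals of length $t$. Hence (4.3) holds for some $L$, and Proposition 4.4 gives (ii).

Suppose that (i) fails. There are nonzero $b,\xi$ such that $\sigma_Q(v,u)=\infty$ whenever $\langle v,b\rangle\langle u,\xi\rangle\ne0$. Choose $M_0\in Q$ and a continuous, nowhere differentiable function $w$. Put
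$$f(x)=M_0x+w(\langle\xi,x\rangle)b.$$
If $\langle v,b\rangle\langle u,\xi\rangle=0$, then $(vf)^+(x,u)=\langle v,M_0u\rangle\le\sigma_Q(v,u)$. For all other pairs the required inequality is automatic. Thus the constant map $\partial f\equiv Q$ is an approximate Jacobian map of the nowhere differentiable map $f$. □

Bounded sets $Q$ give Rademacher's theorem. The set $Q=\{M:\langle u,Mu\rangle\ge0\text{ for all }u\}$ gives Mignot's theorem for continuous maps. Proposition 4.4 shows more: for a measurable map of $\mathbb R^n$ into itself, monotonicity along $2n-1$ directions in general position is enough.

**Example 4.6.** Let $f=(f_1,f_2):\mathbb R^2\to\mathbb R^2$ be continuous. Suppose that $f_1$ is nondecreasing in $x_1$, that $f_2$ is nondecreasing in $x_2$, and that $f_1+f_2$ is nondecreasing in the direction $(1,1)$. Each hypothesis concerns one component and one direction. Nevertheless $f$ is Fréchet differentiable almost everywhere, by Corollary 4.3(iii) and Proposition 4.4 applied to $-f$. If any one of the three hypotheses is dropped, $f$ may be nowhere differentiable.

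We make no claim when the only controlled directions are finitely many vectors that vary with $x$ over an uncountable set.

## 5. Interior Mapping Theorems and Multipliers

Let $X\subseteq\mathbb R^n$ be convex and let $x_0\in\overline X$. A matrix $M$ is *surjective on $X$ at $x_0$* if $Mx_0\in\operatorname{int}M(X)$. The recession cone $Q_\infty$ of a set $Q$ consists of the limits of sequences $t_kM_k$ with $M_k\in Q$ and $t_k\downarrow0$.

Theorem 3.3 of [15] concerns a continuous map $f$ with an approximate Jacobian map that is upper semicontinuous at $x_0$. With $Q=\partial f(x_0)$, it asserts that $f(x_0)\in\operatorname{int}f(X)$ if every matrix of
$$\overline{co}\,Q\ \cup\ co\,[Q_\infty\setminus\{0\}]$$
is surjective on $X$ at $x_0$. We first locate this hypothesis within Theorem 4.5.

**Proposition 5.1.** *If every matrix of $co\,[Q_\infty\setminus\{0\}]$ is surjective, then $\widehat Q$ contains no rank-one line. Hence every map covered by [15, Theorem 3.3] is Fréchet differentiable almost everywhere near $x_0$.*

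*Proof.* We may assume that $Q$ is unbounded. Let $T$ be the compact set of matrices of norm one in $Q_\infty$, and let $b,\xi\ne0$. By hypothesis, $0\notin co\{M^Tb:M\in T\}$. By separation, the open set of vectors $u$ with $\langle b,Mu\rangle<0$ for all $M\in T$ is nonempty. Choose such a $u$ with $\langle u,\xi\rangle\ne0$.

If $\sigma_Q(b,u)$ were infinite, normalizing a maximizing sequence would give $M\in T$ with $\langle b,Mu\rangle\ge0$. Thus $\sigma_Q(b,u)<\infty$, and Proposition 2.2 applies. □

The condition of Theorem 4.5 is much weaker than surjectivity of the recession matrices. For example, it allows the cone of all monotone matrices. If $f$ has a derivative at $x_0$ in the sense of density, this weaker condition suffices for an interior mapping theorem. Because of that extra assumption, the next result complements [15, Theorem 3.3] and does not contain it.

**Theorem 5.2.** *Let $f:\mathbb R^n\to\mathbb R^m$ be continuous, let $X$ be convex, and let $x_0\in\overline X$. Assume that*

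(i) *$f$ has an approximate Jacobian map that is upper semicontinuous at $x_0$, and the plenary hull of $\partial f(x_0)$ contains no rank-one line;*

(ii) *$f$ has an approximate derivative or a Gâteaux derivative $A$ at $x_0$, and $A$ is surjective on $X$ at $x_0$.*

*Then $f(x_0)\in\operatorname{int}f(X)$.*

*Proof.* We may assume that $x_0=0$ and $f(0)=0$. A Gâteaux derivative is an approximate derivative, because pointwise convergence of $f(t\,\cdot)/t$ implies convergence in measure on bounded sets. As in the proof of Theorem 4.5, condition (4.3) holds near $0$. By Proposition 4.4, $A$ is a Fréchet derivative.

The rest is the usual fixed point argument; compare [12]. Choose $m+1$ points of the relative interior of $X$ whose images under $A$ span a simplex with $0$ in its interior. Affine interpolation gives a closed ball $D$ of some radius $\rho$ around $0$, and an affine map $\psi$ from $D$ into the relative interior of $X$ with $A\psi(y)=y$. Since $0\in\overline X$, we have $t\psi(D)\subseteq X$ for $0<t\le1$.

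Fix $t$ so small that $|f(t\psi(y))/t-y|\le\rho/2$ on $D$. For $|w|\le\rho/2$, the continuous map $y\mapsto w+y-f(t\psi(y))/t$ sends $D$ into itself. At a fixed point, $f(t\psi(y))=tw$. Thus $f(X)$ contains $B(0,t\rho/2)$. □

Finally, consider the problem (P) of minimizing $\varphi(x)$ subject to
$$g_i(x)\le0\quad(1\le i\le p),\qquad h_j(x)=0\quad(1\le j\le q).$$
Put $H=(\varphi,g,h)$. Under the following hypotheses the multiplier rule needs no recession matrices.

**Corollary 5.3.** *Let $\bar x$ be a local solution of (P). Suppose that $H$ is continuous, satisfies condition (i) of Theorem 5.2 at $\bar x$, and has an approximate derivative or a Gâteaux derivative $A$ at $\bar x$. Then there is a nonzero vector $(\alpha,\beta,\gamma)\in\mathbb R\times\mathbb R^p\times\mathbb R^q$ such that*
$$\alpha\ge0,\qquad\beta_i\ge0,\qquad\beta_ig_i(\bar x)=0\quad(1\le i\le p),\qquad(\alpha,\beta,\gamma)A=0 .$$

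*Proof.* As in Theorem 5.2, $A$ is the Fréchet derivative of $H$ at $\bar x$. Halkin's multiplier rule [12] gives the stated conclusion whenever the data are continuous near a local solution and Fréchet differentiable at it. □
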